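# Selfinformative Limits and Efficient Maximum Likelihood in Multivariate Semiparametric Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the linear model with $p$ responses, $k\ge2$ regressors including a constant, and an unknown error distribution. For a class of priors containing the Dirichlet-normal-Wishart prior, repeated use of Bayes' rule on the same data converges to an explicit mixture of all Kiefer-Wolfowitz maximum likelihood estimates. For fixed $k$ and $p$, regular bounded designs and error densities with finite Fisher information, an efficient sequence of such estimates of the slopes exists if and only if $k(p-2)<p$. This says that $2k$ lies below the Sobolev exponent of $R^p$. In that case a single prior, equivalent to the Dirichlet-normal-Wishart prior, has a limit which is efficient and asymptotically normal at all these densities. For the Dirichlet-normal-Wishart prior itself we find the limit laws below, at and above the threshold under a Gaussian-type tail condition. Above the threshold its selfinformative limit is not root-$n$ consistent, even for normal errors.

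**AMS 2020 subject classifications.** Primary 62G20, 62J05; Secondary 62F15.

**Key words and phrases.** Selfinformative limit, data cloning, generalized maximum likelihood, adaptive estimation, elemental fit, Dirichlet prior.

# 1 Introduction

Let the $p$-dimensional row vectors $X_1,\dots,X_n$ satisfy

$$(1.1)\quad X_i=t_i\beta+V_i,\qquad V_1,\dots,V_n\ \text{i.i.d. with distribution }F .$$

The rows $t_i\in R^d$, $d\ge1$, are known. The $d\times p$ matrix $\beta$ and the distribution $F$, which absorbs the intercept, are unknown. We assume that the matrix $Z$ with rows $(1,t_i)$ has rank $k=d+1<n$, and we write $X$ for the matrix with rows $X_i$.

The model is not dominated. Its generalized maximum likelihood estimates (MLEs), in the sense of Kiefer and Wolfowitz (1956), maximize the probability of the observed point,

$$(1.2)\quad L(\beta,F)=\prod_i F\{e_i(\beta)\},\qquad e_i(\beta)=X_i-t_i\beta .$$

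This principle is efficient in many semiparametric models (see Gill (1989)). In (1.1) it has a large number of solutions, and efficient estimates have been constructed by smoothing instead (see Stone (1975), Bickel (1982), and Zeng and Lin (2007)).

Bunke (n.d.) proposed to reach semiparametric maximum likelihood by using the posterior as a new prior for the same data, indefinitely often. He called the limit of the Bayes estimates *selfinformative* and examined it for a Dirichlet-normal-Wishart prior. In parametric models the device is also known as prior feedback (Robert (1993)) or data cloning (Lele, Dennis and Lutscher (2007)).

We ask whether this programme can produce efficient maximum likelihood estimates in (1.1). For regular designs and finite Fisher information, it can exactly when

$$(1.3)\quad k(p-2)<p .$$

Condition (1.3) holds for $p\le2$ and for $(p,k)=(3,2)$. Equality holds for $(p,k)=(3,3)$ and $(4,2)$. Section 2 determines the limit of the iteration, section 3 contains the main theorem, and section 4 treats Bunke's prior.

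The closest earlier works are Johannes (2002) and Bunke and Johannes (2005). They give conditions under which generalized MLEs carry the iterated posteriors, and they report that the two kinds of estimates need not coincide in the linear model. We know these works only from their summaries, and the preparatory theorems 2.1 and 2.3 may overlap with them. We know of no earlier large-sample theory for these limits in (1.1). For ordinary posteriors, Diaconis and Freedman (1986) showed that Dirichlet error priors can be inconsistent in a location model. Chae, Kim and Kleijn (2019) proved an efficient Bernstein-von Mises theorem for smooth priors and symmetric errors.

# 2 Iterated Posterior Distributions

Let $\mathcal I$ be the family of sets $I\subset\{1,\dots,n\}$ of size $k$ with $D_I=|\det Z_I|>0$, where $Z_I$ consists of the rows of $Z$ in $I$. For $I\in\mathcal I$ the equations

$$(2.1)\quad X_i=u_I+t_i\beta_I\qquad(i\in I)$$

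determine the *elemental fit* $(u_I,\beta_I)$. Let $F_I$ be the empirical distribution of the $n$ residuals $e_i(\beta_I)$, and put $u^I=(u_I,(e_i(\beta_I))_{i\notin I})$. "Almost all $X$" refers to Lebesgue measure, and $|\cdot|$ is the Euclidean norm.

**Theorem 2.1** *For almost all $X$ the maximum of $L$ is $L^*=k^k/n^n$, and the generalized MLEs are exactly the pairs $(\beta_I,F_I)$, $I\in\mathcal I$.*

Let $\Pi$ be a prior for $(\beta,F)$ and $\Pi_1$ any version of its posterior. If $\Pi_m(L>0)>0$, the distribution of the data under the prior $\Pi_m$ has an atom at $X$. The next posterior is then uniquely determined:

$$(2.2)\quad d\Pi_{m+1}\propto L\,d\Pi_m .$$

Let $w=(w_0\ge w_1\ge\dots)$ be the masses of the atoms of $F$, and put

$$(2.3)\quad w^n=\Big(\frac kn,\underbrace{\frac1n,\dots,\frac1n}_{n-k},0,\dots\Big),\qquad \mathcal U_n=\Big\{w:\|w-w^n\|_1<\frac1{4n^2}\Big\}.$$

The sets $\mathcal U_n$, $n>k$, are disjoint. For $w\in\mathcal U_n$ let $u_0$ be the heaviest atom of $F$, and let $u_1,\dots,u_{n-k}$ be the next heaviest atoms in random order. We use the following condition.

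**(P$_n$)** The point $w^n$ belongs to the $\ell^1$-support of the distribution of $w$. Given $w\in\mathcal U_n$, the vector $(\beta,u)=(\beta,u_0,\dots,u_{n-k})$ is independent of $w$ and has a positive density $\pi_n$, which we take symmetric in $u_1,\dots,u_{n-k}$.

**Theorem 2.2** *Under (P$_n$) and for almost all $X$, the iteration (2.2) is well defined and converges weakly to*

$$(2.4)\quad \Pi_\infty=\sum_{I\in\mathcal I}q_I\,\delta_{(\beta_I,F_I)},\qquad q_I\propto D_I^{-p}\,\pi_n(\beta_I,u^I).$$

*If $|\beta|$ has a finite prior mean, the Bayes estimates of $\beta$ have the selfinformative limit*

$$(2.5)\quad \tilde\beta=\sum_{I\in\mathcal I}q_I\beta_I .$$

Thus the prior survives the iteration as a rule for weighting the generalized MLEs.

Bunke's prior $\Pi^D$ is as follows. Let $A$ be the $k\times p$ matrix with first row $A_1$ and remaining rows $\beta$. The pair $(A,\Lambda)$ has the normal-Wishart density proportional to

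$$(\det\Lambda)^{r/2}\exp\{-\tfrac12\operatorname{tr}\Lambda[S_0+(A-A_0)^t\Gamma_0(A-A_0)]\},$$

where $r>k$ and $S_0,\Gamma_0$ are positive definite. Given $(A,\Lambda)$, $F$ is a Dirichlet process with parameter $aN(A_1,\Lambda^{-1})$, $a>0$. With $\beta=\beta_I$ and $u=u^I$, define

$$(2.6)\quad S_I=\min_{A_1}\Big[S_0+(A-A_0)^t\Gamma_0(A-A_0)+\sum_{j=0}^{n-k}(u_j-A_1)^t(u_j-A_1)\Big].$$

Completing the square shows that this minimum exists in the order of positive semidefinite matrices.

**Theorem 2.3** *The prior $\Pi^D$ satisfies (P$_n$) for every $n>k$, and*

$$(2.7)\quad q_I\propto D_I^{-p}(\det S_I)^{-\nu/2},\qquad \nu=n+r+p+1-k .$$

*For almost all $X$ the Bayes estimates of $\beta$, of the mean of $F$ and of its covariance matrix converge to their means under $\Pi_\infty$.*

The same limit arises in a dominated model, where no question of versions occurs.

**Theorem 2.4** *Let $(\beta,F)$ have the prior $\Pi^D$, let $\tau$ be independent and gamma distributed, and let the errors have the distribution $F*N(0,\tau^{-1}I_p)$. Reweight the prior by the $m$-th power of the ordinary likelihood. For almost all $X$, as $m\to\infty$, the distribution of $\beta$ converges weakly to $\sum q_I\delta_{\beta_I}$ with the weights (2.7), and its mean converges to (2.5).*

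# 3 Efficient Maximum Likelihood Estimates

We now let $n\to\infty$ with $k$ and $p$ fixed. The design may depend on $n$ and is regular in the following sense.

**(D)** The $t_i$ are uniformly bounded. Their empirical distributions converge weakly to a distribution $Q$ with nonsingular covariance matrix $C$. Moreover,

$$\lim_{\delta\to0}\limsup_n\, n^{-k}\#\{I:0<D_I<\delta\}=0 .$$

This holds for $k$ samples whose relative sizes have positive limits. By the strong law for U-statistics, it also holds for almost all i.i.d. sequences from any $Q$ with bounded support and nonsingular covariance matrix.

Let $\beta_0$ be the true parameter. Let $\mathcal F$ be the set of all densities $f$ on $R^p$ with finite Fisher information, that is, with $\sqrt f$ in the Sobolev space $H^1(R^p)$. Neither symmetry nor moments are required. For $f\in\mathcal F$ put

$$(3.1)\quad \psi=-\frac{\nabla f}{f},\qquad J=\int\psi^t\psi f,\qquad \Delta_n=C^{-1}n^{-1/2}\sum_i(t_i-\bar t)^t\psi(V_i)J^{-1}.$$

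An estimate $T_n$ is *efficient* if $\sqrt n(T_n-\beta_0)=\Delta_n+o_P(1)$. This characterizes the best regular estimates even when $f$ is known up to translation (see van der Vaart (1998), chapter 8). Let $\mathcal N$ be the limit distribution of $\Delta_n$. Its density is proportional to $\exp\{-\frac12\operatorname{tr}(h^tChJ)\}$.

We next construct a prior. For $N>k$ let $\varepsilon=1/\log N$, let $\varphi_\varepsilon$ be the density of $N(0,\varepsilon^2I_p)$, and define a smoothed negative entropy by

$$(3.2)\quad \Psi_N(F)=\int\Phi\big((F*\varphi_\varepsilon)(x)\big)\,dx,\qquad \Phi(y)=(y+\varepsilon)\log(1+y/\varepsilon)-y .$$

It is bounded, because $0\le\Phi(y)\le y^2/(2\varepsilon)$. With $F_u=N^{-1}(k\delta_{u_0}+\delta_{u_1}+\dots+\delta_{u_{N-k}})$ we therefore obtain a probability density

$$(3.3)\quad \pi^*_N(\beta,u)\propto\exp\Big\{-\tfrac12|\beta|^2+N\Psi_N(F_u)-N^{-1}\!\int|v|\,F_u(dv)\Big\}.$$

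To generate the prior $\Pi^*$, draw $w$ as under $\Pi^D$. If $w\in\mathcal U_N$ for some $N$, draw $(\beta,u)$ from $\pi_N^*$. Draw everything else from its conditional distribution under $\Pi^D$.

The prior $\Pi^*$ has the same null sets as $\Pi^D$ and depends neither on the sample size nor on the design. It satisfies (P$_n$) for all $n>k$ and gives $|\beta|$ a finite mean.

**Theorem 3.1** *Assume (D). The following holds for every $\beta_0$ and every $f\in\mathcal F$.*

*(a) If $k(p-2)<p$, the limit (2.4) for the prior $\Pi^*$ satisfies*

$$(3.4)\quad \sum_I q_I\,g\big(\sqrt n(\beta_I-\beta_0)-\Delta_n\big)\to\int g\,d\mathcal N$$

*in probability, for every continuous $g$ of polynomial growth. The selfinformative limit $\tilde\beta$ is efficient, and so is the generalized MLE nearest to it.*

*(b) If $k(p-2)=p$, then $\min_I|\beta_I-\beta_0|$ is of exact order $n^{-1/2}$ in probability. There is a constant $K$ such that, for all $\eta>0$,*

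$$(3.5)\quad \limsup_nP\Big(\min_I|\sqrt n(\beta_I-\beta_0)-\Delta_n|<\eta\Big)\le K\eta^{pd}.$$

*(c) If $k(p-2)>p$, then $\sqrt n\min_I|\beta_I-\beta_0|\to\infty$ in probability.*

*Consequently an efficient sequence of generalized MLEs exists if and only if (1.3) holds. The same condition decides whether a prior satisfying all (P$_n$) can have the property (3.4).*

Remark 1: If $f\in L^k$, about $n^{k-pd/2}$ elemental fits lie within $n^{-1/2}$ of $\beta_0$. The exponent is nonnegative exactly when $H^1(R^p)\subset L^{2k}(R^p)$. Finite Fisher information thus supplies the required integrability in precisely the cases where it is needed.

Remark 2: Minimum entropy regression is an earlier idea (see Wolsztynski, Thierry and Pronzato (2005)). For $p=1$, the accuracy of elemental fits was studied by Hawkins (1993) and Hawkins and Olive (2002).

Remark 3: Parts (b) and (c) concern generalized MLEs and distributions carried by them. They do not exclude good *averages* of these estimates. Indeed, by Jacobi's classical identity, least squares is the average of the $\beta_I$ with weights proportional to $D_I^2$. We do not decide whether some prior gives an efficient mean $\tilde\beta$ when (1.3) fails.

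# 4 The Dirichlet Prior and the Two-Sample Model

We return to the weights (2.7). Let the errors have a density $f$ with mean $\mu$ and covariance matrix $\Sigma$. Put $\kappa(v)=(v-\mu)\Sigma^{-1}(v-\mu)^t$ and assume

$$(4.1)\quad \int f^k\exp(\theta\kappa/2)<\infty\quad\text{for some }\theta>k-1 .$$

All normal densities and all bounded densities of bounded support satisfy (4.1).

Let $\hat\beta$ be the least squares estimate, and put

$$\|h\|^2=\operatorname{tr}(h^tCh\Sigma^{-1}),\qquad \rho_n=n^{k/(pd)}.$$

Let $R$ be the distribution of the absolute determinant of $k$ independent rows $(1,t)$ with $t\sim Q$. Let $(h_j,v_j,x_j)$ be the points of a Poisson process on $R^{d\times p}\times R^p\times[0,\infty)$ with intensity

$$(4.2)\quad \frac1{k!}\,dh\ f(v)^k\,dv\ x^pR(dx).$$

The $h_j$ then have the constant intensity $\lambda=\int f^k\int x^p\,dR\,/k!$.

**Theorem 4.1** *Under (D) and (4.1), the selfinformative limit $\tilde\beta$ of theorems 2.3 and 2.4 behaves as follows.*

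*(a) If $k(p-2)<p$, then $\sqrt n(\tilde\beta-\hat\beta)\to0$ in probability. The distribution of $\sqrt n(\beta-\hat\beta)$ under $\Pi_\infty$ converges weakly, in probability, to the normal distribution with density proportional to $\exp(-\|h\|^2/2)$.*

*(b) If $k(p-2)=p$, then $\sqrt n(\tilde\beta-\hat\beta)$ is asymptotically independent of $\sqrt n(\hat\beta-\beta_0)$ and converges in distribution to*

$$(4.3)\quad \Xi=\frac{\sum_jm_jh_j}{\sum_jm_j},\qquad m_j=x_j^{-p}\exp\{\tfrac12[(k-1)\kappa(v_j)-\|h_j\|^2]\},$$

*where $P(\Xi\ne0)>0$.*

*(c) If $k(p-2)>p$, then $\rho_n=o(\sqrt n)$ and $\max_Iq_I\to1$ in probability. The limit distribution of $\rho_n(\tilde\beta-\beta_0)$ has the density*

$$(4.4)\quad \lambda\exp(-\lambda\,\mathrm{vol}\,\|h\|^{pd}),$$

*where $\mathrm{vol}$ is the volume of $\{\|h\|\le1\}$.*

In the two-sample model $t_i\in\{0,1\}$, $D_I=1$, and the $\beta_I$ are the differences between one observation from each sample. Under the assumptions of theorem 4.1, the selfinformative limit is asymptotically equivalent to the difference of the sample means for $p\le3$. It has an additional independent error for $p=4$ and converges only at the rate $n^{-2/p}$ for $p\ge5$.

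Remark 4: Theorem 4.2 of Bunke (n.d.) gives the sample means as the exact limits. Its proof applies his formula (4.9) to the replicated sample. That formula was derived for data without repeated rows within a sample, so the result is not the limit of the iteration (2.2).

For an example take $p=1$, $t=(0,0,1)$, $A_0=0$, $\Gamma_0=I_2$ and $X=(0,x,0)^t$ with $x\neq0$. The elemental fits are $0$ and $-x$, with $S_I=S_0+2x^2/3$ and $S_0+5x^2/3$ respectively. Their weights differ, so (2.5) is not the least squares value $-x/2$. The inequality $\tilde\beta\ne\hat\beta$ persists in a neighbourhood of this $X$.

## References

- Adams, R.A. and Fournier, J.J.F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.
- Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2**, 1152-1174.
- Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.
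- Bunke, O. (n.d.). Bayes estimates in multivariate semiparametric linear models. Sonderforschungsbereich 373, Humboldt University, Berlin.
- Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics* **39**.
- Chae, M., Kim, Y. and Kleijn, B. (2019). The semi-parametric Bernstein-von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29**; arXiv:1607.04367.
- Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1-26.
- Ferguson, T. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.
- Gill, R.D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). *Scand. J. Statist.* **16**, 97-128.
- Hawkins, D.M. (1993). The accuracy of elemental set approximations for regression. *J. Amer. Statist. Assoc.* **88**, 580-589.
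- Hawkins, D.M. and Olive, D.J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. *J. Amer. Statist. Assoc.* **97**.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.
- Johannes, J. (2002). *Verallgemeinerte Maximum-Likelihood-Methoden und der selbstinformative Grenzwert.* Dissertation, Humboldt University, Berlin.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.
- Lele, S.R., Dennis, B. and Lutscher, F. (2007). Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecology Letters* **10**, 551-563.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148-188. Cambridge University Press.
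- Robert, C.P. (1993). Prior feedback: a Bayesian approach to maximum likelihood estimation. *Comput. Statist.* **8**, 279-294.
- Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* **15**, 815-825.
- Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.
- van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Wolsztynski, E., Thierry, E. and Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. *Signal Processing* **85**, 937-949.
- Zeng, D. and Lin, D.Y. (2007). Efficient estimation for the accelerated failure time model. *J. Amer. Statist. Assoc.* **102**, 1387-1396.

# 5 Appendix

The letters $c$ and $K$ denote positive constants which may change from line to line. In parts 1-4 they may depend on $n$ and $X$, but not on $m$.

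### 1. Proof of theorem 2.1:

Consider a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_s$. Choose a representative in each block, and form the $n-s$ differences $t_i-t_{i'}$ between the other indices and their representatives.

Suppose these differences are linearly dependent and the residuals $e_i(\beta)$ are constant on the blocks for some $\beta$. Then the differences $X_i-X_{i'}$ satisfy the same linear relation, which confines $X$ to a proper subspace. Call $X$ *generic* if it lies in none of these finitely many subspaces.

For generic $X$, every partition on whose blocks some residuals are constant has independent differences, so $\sum(n_j-1)\le k-1$. Applying this to the partition into equal residuals gives

$$(A.1)\quad L(\beta,F)\le\prod_j(n_j/n)^{n_j}\le k^k/n^n .$$

The first inequality is an equality only when $F$ is the empirical distribution of the residuals. The second holds because $(1+x)\log(1+x)$ is increasing, strictly convex and zero at $0$. It is an equality only for one block $I$ of size $k$ and $n-k$ singletons. Independence of the differences then means $I\in\mathcal I$.

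Conversely, $\beta_I$ ties the residuals in $I$, and genericity excludes further ties. This proves the theorem.

There are finitely many partitions, and the maximizing masses are unique in a compact simplex. We therefore also have:

(A.2) For every $\delta>0$ there is an $\eta>0$ such that $L>L^*-\eta$ implies $\beta=\beta_I$ and $\|F-F_I\|_{TV}<\delta$ for some $I\in\mathcal I$.

### 2. Proof of theorem 2.2:

Consider the joint distribution of $(\beta,F,X)$. Let $E$ be the event that $w\in\mathcal U_n$ and that, for some $I\in\mathcal I$, the residuals equal $u_0$ on $I$ and run through $u_1,\dots,u_{n-k}$ outside $I$. Given $(\beta,F)$, each such assignment has the probability

$$\ell(w)=w_0^kw_1\cdots w_{n-k}.$$

For a fixed assignment, the map $(\beta,u)\mapsto X$ is a linear bijection with Jacobian $D_I^p$. By (P$_n$), the distribution of $(w,I,X)$ on $E$ is therefore proportional to

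$$(A.3)\quad 1_{\mathcal U_n}(w)\,\ell(w)\,\Pi(dw)\ \cdot\ D_I^{-p}\pi_n(\beta_I,u^I)\,dX .$$

In particular, null sets of the marginal distribution of $X$ are Lebesgue null sets. For almost all $X$, whichever version $\Pi_1$ is used, the section $E_X$ has positive posterior probability. Given $E_X$, the variables $w$ and $I$ are independent, with distributions proportional to $1_{\mathcal U_n}\ell\,d\Pi$ and to $q_I$.

On $E_X$ we have $L=\ell(w)$. So $I$ has the probabilities $q_I$ under every $\Pi_m(\cdot\mid E_X)$.

Since $w^n$ is in the support, $\Pi_1(L>L^*-\eta/2)>0$ for every $\eta\in(0,L^*)$. It follows that

$$(A.4)\quad d\Pi_m\le K\Big(\frac{L^*-\eta}{L^*-\eta/2}\Big)^{m}d\Pi_1\qquad\text{on }\{L\le L^*-\eta\}.$$

For small $\eta$, (A.2) places the complementary set inside $E_X$ and makes $F$ close to $F_I$ there. This proves (2.4). Integrating $|\beta|$ in (A.4) proves (2.5).

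### 3. Proof of theorem 2.3:

Under $\Pi^D$ the masses $w$ are independent of $A$, $\Lambda$ and the atoms. Given $(A,\Lambda)$, the atoms are i.i.d. $N(A_1,\Lambda^{-1})$ (Ferguson (1973)). The stick-breaking representation shows that $w^n$ is in the support. Hence (P$_n$) holds.

Integrating out $A_1$ gives

$$\pi_n(\beta_I,u^I)\propto\int(\det\Lambda)^{(r+n-k)/2}e^{-\operatorname{tr}\Lambda S_I/2}\,d\Lambda\propto(\det S_I)^{-\nu/2},$$

which is (2.7).

Because $r>k$, the atoms and $\beta$ have finite prior second moments. By (A.4) the complement of $E_X$ is negligible for the posterior means in question. Given $E_X$, the atoms other than $u_0,\dots,u_{n-k}$ are independent of $w$ and have a common finite second moment not depending on $m$. Their total mass tends to zero in mean. Their contribution to the mean and covariance matrix of $F$ therefore vanishes, which proves the last assertion.

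### 4. Proof of theorem 2.4:

Let $X$ be generic and put

$$L_\tau=\prod_i\int e^{-\tau|e_i(\beta)-v|^2/2}F(dv)\le1 .$$

The $m$-th posterior is proportional to $L_\tau^m\,d\Pi^D\,\gamma_m(d\tau)$, where $\gamma_m$ is the gamma prior with its shape increased by $mnp/2$.

Expand $L^m_\tau$ by introducing $mn$ draws $U_{il}$ from $F$, with $i\le n$ and $l\le m$. Their ties partition the pairs $(i,l)$. A partition with block sizes $m_1,\dots,m_s$ has the prior probability (Antoniak (1974))

$$a^s\prod_j(m_j-1)!\ \Gamma(a)/\Gamma(a+mn).$$

The joint density of $\beta$ and the $s$ distinct values is continuous. By the Wishart integral of part 3 it is at most $(Ks)^{ps/2}$.

*The leading partitions.* Let $\mathcal C_I$ have the $s_0=n-k+1$ blocks $I\times\{1,\dots,m\}$ and $\{i\}\times\{1,\dots,m\}$, $i\notin I$. Use the change of variables of part 2. Uniformly for $\tau\in[m/K_0,K_0m]$, the unnormalized weight of $\mathcal C_I$ is

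$$(A.5)\quad \frac{a^{s_0}\Gamma(a)\Gamma(km)\Gamma(m)^{n-k}}{\Gamma(a+mn)}\Big(\frac{2\pi}{\tau m}\Big)^{np/2}D_I^{-p}\,[\pi_n(\beta_I,u^I)+o(1)].$$

Given this partition, $\beta\to\beta_I$.

For large $K_0$ and $m$, the complement of the $\tau$-interval has $\gamma_m$-probability at most $(L^*/2)^m$. By Stirling's formula and (A.5), the normalizing constant is at least $(L^*)^mm^{-K}$. Thus the events $\tau\notin[m/K_0,K_0m]$ and $L_\tau\le L^*-\eta$ have exponentially small posterior probability, also after weighting with $|\beta|$.

*Localization.* Consider any sequence of parameters with $\tau\to\infty$ and $\liminf L_\tau\ge L^*$. Along a subsequence, each $\sqrt\tau|e_i(\beta)-e_{i'}(\beta)|$ is either bounded or tends to infinity. This defines a partition of $\{1,\dots,n\}$. Some $\beta$ ties its blocks exactly, since the range of an affine map is closed.

The kernels of different blocks have asymptotically no overlap, so $\limsup L_\tau\le\prod(n_j/n)^{n_j}$. By part 1 the partition consists of some $I\in\mathcal I$ and singletons, and then $\beta\to\beta_I$.

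Consequently, for every $\delta>0$ and sufficiently small $\eta$, outside the negligible events we have $|\beta-\beta_I|<\delta$ for some $I$. There also

$$P\big(|U_{il}-e_i(\beta)|>\delta\mid\beta,F,\tau,X\big)\le Ke^{-\tau\delta^2/2}.$$

For small $\delta$ it follows that, with posterior probability tending to one, the partition of the pairs refines the corresponding $\mathcal C_I$.

*Proper refinements.* Consider refinements of $\mathcal C_I$ with $s=s_0+j$ blocks, $j\ge1$, and restrict $\beta$ to the $\delta$-ball. The number of permutations of $M$ elements with $l+1$ cycles is at most $(M-1)!(1+\log M)^l/l!$. So the total prior probability of these refinements, relative to $\mathcal C_I$, is at most $(K\log m)^j/j!$.

In each block of $\mathcal C_I$ select a largest sub-block, breaking ties at random. Integrating out the values of the other $j$ sub-blocks gives a factor of at most $(K/m)^{pj/2}$.

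If the selected sub-blocks contain at least $m/(2s)$ pairs from every row $i$, the remaining Gaussian integral is at most $K(s/\tau m)^{np/2}$. Otherwise it is at most $K$. Given the block sizes, the second case has probability at most $ke^{-m/(8s)}$, by the Chernoff bound for sampling without replacement (Hoeffding (1963)).

Since $m^{np}e^{-m/(8s)}\le Ks^{np}$, the weight of all proper refinements, relative to (A.5), is at most

$$\sum_{j=1}^{mn}Ks^{np}(Ks)^{ps/2}\Big(\frac Km\Big)^{pj/2}\frac{(K\log m)^j}{j!}\le\sum_{j=1}^{mn}\Big[K\Big(\frac jm\Big)^{p/2}\frac{\log m}{j}\Big]^j\le\sum_{j\ge1}\Big(\frac{K\log m}{\sqrt m}\Big)^j\to0 .$$

Only the weights (A.5) remain, and they are asymptotically proportional to (2.7). The means converge because $\beta$ is bounded outside the negligible events.

### 5. The distribution of the elemental fits:

Put $b_I=\beta_I-\beta_0$. For $i\in I$ we have $V_i=u_I+t_ib_I$. Hence $(u_I,b_I)$ has the density

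$$(A.6)\quad D_I^p\prod_{i\in I}f(u+t_ib).$$

Under (D) the $D_I$ are bounded and $\#\mathcal I\ge cn^k$ for large $n$. Part (iii) of the following lemma is a Poisson limit of the type introduced by Silverman and Brown (1978).

**Lemma 1:** *Assume (D) and $f\in L^k$.*

*(i) For nonnegative functions $\omega$ and $g$,*

$$E\sum_ID_I^{-p}\,g(b_I)\prod_{i\in I}\omega(V_i)^{1/k}\le n^k\int\omega f^k\int g .$$

*(ii) Let $k(p-2)<p$. For bounded continuous $\chi$ and continuous $g$ of compact support,*

$$\frac{n^{pd/2}}{\#\mathcal I}\sum_ID_I^{-p}\chi(u_I)\,g(\sqrt n\,b_I)\to\int\chi f^k\int g\quad\text{in probability.}$$

*(iii) The points $(\rho_nb_I,u_I,D_I)$ converge in distribution to the Poisson process (4.2). If the errors have finite variance, the convergence is joint with that of $G_n=\sqrt n(\hat\beta-\beta_0)$, and the limits are independent.*

*Proof.* Part (i) follows from (A.6) and Hölder's inequality.

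By Hölder's inequality and the continuity of translations in $L^k$,

$$(A.7)\quad \prod_{i\in I}f(\cdot+t_ib)\to f^k\ \text{ in }L^1\text{ as }b\to0,\text{ uniformly in }I .$$

In (ii) and (iii) we may discard the sets $I$ containing an index with $f(V_i)>M$. This changes the sums considered below by at most $K\|f1_{f>M}\|_k\|f\|_k^{k-1}$ in mean, which vanishes as $M\to\infty$. It replaces $f$ by $f1_{f\le M}$ in (A.6) and (A.7). After this truncation we use the bound

$$(A.8)\quad P\big(f(V_i)\le M\text{ and }|V_i-V_1|\le\delta\text{ for }i=1,\dots,l\big)\le(KM\delta^p)^{l-1}.$$

In (ii), condition (D) also allows us to discard the sets with $D_I<\delta$, at a cost in mean which vanishes with $\delta$. The expectations are determined by (A.7).

Disjoint sets give independent terms. If two sets with $j\ge1$ common indices both contribute, then $2k-j$ errors lie within $K/\sqrt n$ of each other. By (A.8) the variance is at most

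$$Kn^{pd-2k}\sum_{j=1}^kn^{2k-j}n^{-p(2k-j-1)/2}=K\sum_{j=1}^kn^{-j+p(j-1)/2}.$$

The exponent is linear in $j$. It is negative for $j=1$ and, by assumption, for $j=k$. This proves (ii).

For (iii), let $y$ be continuous with compact support and values in $[0,1]$. Let $Y_I$ be $y(\rho_nb_I,u_I,D_I)$, truncated as above. Since $\rho_n^{pd}=n^k$, (A.6) and (A.7) give $EY_I\le Kn^{-k}$ and $\sum EY_I\to\lambda_y$, the integral of $y$ with respect to the truncated intensity (4.2).

Let $\sigma_j$ be the $j$-th elementary symmetric sum of the $Y_I$. By (A.8), connected families of a bounded number of sets covering $l$ indices contribute at most

$$Kn^l\rho_n^{-p(l-1)}=Kn^{(k-l)/(k-1)}$$

to its expectation. This is bounded for $l=k$ and tends to zero for $l>k$. Only pairwise disjoint families remain, so $E\sigma_j\to\lambda_y^j/j!$.

The variable $G_n$ is a sum of independent terms, linear in $V_i-\mu$. On $\{Y_I>0\}$ the errors in $I$ are bounded. Removing the indices of a contributing family therefore changes $G_n$ by $O(n^{-1/2})$ and makes it independent of that family. Hence

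$$E\,e^{\mathrm i\operatorname{tr}s^tG_n}\sigma_j\to\phi(s)\lambda_y^j/j!,$$

where $\phi$ is the limiting characteristic function of $G_n$. Bonferroni's inequality

$$\Big|\prod_I(1-Y_I)-\sum_{j<l}(-1)^j\sigma_j\Big|\le\sigma_l$$

now gives $E\,e^{\mathrm i\operatorname{tr}s^tG_n}\prod(1-Y_I)\to\phi(s)e^{-\lambda_y}$. For $s=0$ no moments are needed. Letting $M\to\infty$ proves (iii).

### 6. Proof of theorem 3.1:

The Sobolev embedding (Adams and Fournier (2003)) states that $H^1(R^p)\subset L^s$ for all finite $s\ge2$ if $p\le2$, and for $2\le s\le2p/(p-2)$ if $p\ge3$. Thus $f\in L^k$ in cases (a) and (b).

*Part (c).* Put $\alpha=p/(p-2)<k$, so that $f\in L^\alpha$. If $|b_I|\le T/\sqrt n$, the errors in $I$ lie in a cube of side $\delta=KT/\sqrt n$. For a cube $B$ of the grid with side $\delta$, Hölder's inequality gives

$$\int_Bf\le\delta^2\Big(\int_Bf^\alpha\Big)^{1/\alpha}.$$

The expected number of such sets $I$ is therefore at most

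$$Kn^k\sum_B\Big(\int_Bf\Big)^k\le K(n\delta^2)^k\Big(\int f^\alpha\Big)\sup_B\Big(\int_Bf^\alpha\Big)^{k/\alpha-1}\to0 .$$

*Part (b).* Here $\rho_n=\sqrt n$. By (A.6) the densities of the $b_I$ are uniformly bounded. Together with lemma 1(iii), this gives the exact order of $\min|b_I|$.

Let $\Delta_n^I$ be $\Delta_n$ without the terms $i\in I$. Since $\psi(V_i)$ is square integrable, $\max_I|\Delta_n-\Delta_n^I|=o_P(1)$. Moreover $\Delta^I_n$ is independent of $b_I$, so

$$\sum_IP(|\sqrt n\,b_I-\Delta^I_n|<2\eta)\le Kn^k(\eta/\sqrt n)^{pd}=K\eta^{pd}.$$

This proves (3.5).

*Part (a).* Put $\varepsilon=1/\log n$ and $s_i=t_i-\bar t$, and let $C_n=n^{-1}\sum s_i^ts_i$. We write $\ell_n$ for any bound of the form $K(\log n)^K$. Define

$$\hat f_b(x)=n^{-1}\sum_i\varphi_\varepsilon(x-V_i+s_ib),\qquad \bar f_b=E\hat f_b,\qquad \bar f=\bar f_0=f*\varphi_\varepsilon,\qquad M_n(b)=\int\Phi(\hat f_b).$$

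Since $\Psi_n$ is translation invariant, (2.4) and (3.3) give $q_I\propto D_I^{-p}W_n(b_I)$, where

$$(A.9)\quad \log W_n(b)=n[M_n(b)-M_n(0)]-\tfrac12(|\beta_0+b|^2-|\beta_0|^2)+O(|b|/n).$$

*Step 1: the score.* Put

$$\psi_n=-\varphi_\varepsilon*\frac{\nabla\bar f}{\bar f+\varepsilon},\qquad J_n=\int\frac{\nabla\bar f^{\,t}\,\nabla\bar f}{\bar f+\varepsilon}.$$

Convolution does not increase Fisher information, so $J_n\le J$. Also $\bar f\to f$ and $\nabla\bar f\to\nabla f$ in $L^1$. Fatou's lemma, applied in each direction along subsequences, gives $J_n\to J$.

Jensen's inequality gives $\int|\psi_n|^2f\le\operatorname{tr}J_n$. From $\psi f=-\nabla f$ we get $\int\psi_n\psi^tf=\operatorname{tr}J_n$. Hence

$$(A.10)\quad \int|\psi_n-\psi|^2f\le\operatorname{tr}J-\operatorname{tr}J_n\to0 .$$

*Step 2: local expansion.* We have

$$0\le\Phi'(y)\le y/\varepsilon,\qquad \Phi''(y)=1/(y+\varepsilon),\qquad |\Phi'''(y)|\le\varepsilon^{-2}.$$

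The $b$-derivatives of $\hat f_b$ of order at most three are bounded by $\ell_n$ in $L^1$ and $L^\infty$. So the third derivatives of $M_n$ are bounded by $\ell_n$ everywhere.

At $b=0$, the function $\hat f_b$ and its first two $b$-derivatives differ from their expectations by $O_P(\ell_n/\sqrt n)$ in $L^2$. The first derivative has expectation zero, because $\sum s_i=0$. Replacing $\Phi'(\hat f_0)$ by $\Phi'(\bar f)$ and integrating by parts, we obtain

$$M_n'(0)[b]=n^{-1}\sum_is_ib\,\psi_n(V_i)^t+O_P(\ell_n/n)|b|,$$

$$M_n''(0)[b,b]=-\operatorname{tr}(b^tC_nbJ_n)+O_P(\ell_n/\sqrt n)|b|^2 .$$

The sum $n^{-1/2}\sum s_i^t(\psi_n-\psi)(V_i)$ has mean zero, and its variance tends to zero by (A.10). Taylor's formula therefore gives, uniformly for $|h|\le n^{2/5}$,

$$(A.11)\quad \log W_n(h/\sqrt n)=\operatorname{tr}(h^tC\Delta_nJ)-\tfrac12\operatorname{tr}(h^tChJ)+o_P(1)(1+|h|^2).$$

*Step 3: distant values.* The function $\bar f_b$ is an average of translates of $\bar f$, and $\Phi''\ge1/\ell_n$ on their range. Therefore

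$$\int\Phi(\bar f)-\int\Phi(\bar f_b)\ge\frac1{\ell_nn^2}\sum_{i,j}\|\bar f(\cdot+(t_i-t_j)b)-\bar f\|_2^2 .$$

The Fourier transform of $\bar f$ is bounded away from zero on a fixed ball, uniformly in $n$. By Plancherel's formula, $\|\bar f(\cdot+y)-\bar f\|_2^2\ge c\min(|y|^2,1)$. By (D) the right side above is thus at least $\min(|b|^2,1)/\ell_n$.

For fixed $b$ we have $E\|\hat f_b-\bar f_b\|_2\le\ell_n/\sqrt n$, and one observation changes this norm by at most $\ell_n/n$. The bounded differences inequality (McDiarmid (1989)) gives

$$P(\|\hat f_b-\bar f_b\|_2>n^{-1/3})\le\exp(-n^{1/3}/\ell_n).$$

The norm is $\ell_n$-Lipschitz in $b$. Using a grid of mesh $1/n$, we get with probability tending to one

$$\sup_{|b|\le n}\Big|M_n(b)-\int\Phi(\bar f_b)\Big|\le\ell_nn^{-1/3}.$$

It follows that $n[M_n(b)-M_n(0)]\le-n^{3/4}$ for $n^{-1/10}\le|b|\le n$. For $|b|>n$ we use $0\le M_n\le\ell_n$ and the quadratic term of (A.9). Altogether, with probability tending to one,

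$$(A.12)\quad W_n(b)\le K\exp(-n^{3/4}-|b|^2/8)\qquad\text{for all }|b|\ge n^{-1/10}.$$

*Step 4: conclusion.* Under $\Pi_\infty$, the variable $h=\sqrt n(\beta-\beta_0)$ has a distribution proportional to $W_n(h/\sqrt n)\,\mu_n(dh)$, where

$$\mu_n=\frac{n^{pd/2}}{\#\mathcal I}\sum_ID_I^{-p}\delta_{\sqrt nb_I}.$$

By lemma 1, $E\mu_n(dh)\le K\,dh$, and $\mu_n$ converges vaguely in probability to $(\int f^k)\,dh$.

Since $\Delta_n$ is tight, (A.11), (A.12) and the bound on $E\mu_n$ show that the region $|h|>T$ is negligible as $T\to\infty$, also with polynomial weights. On bounded regions, (A.11) and the convergence of $\mu_n$ apply. They apply uniformly for $\Delta_n$ in compact sets, by equicontinuity of the integrands. Completing the square proves (3.4).

Linear $g$ gives the efficiency of $\tilde\beta$. Nonnegative $g$ with small support around zero gives $\min_I|\sqrt n\,b_I-\Delta_n|=o_P(1)$. Hence the elemental fit nearest to $\tilde\beta$ is efficient. The same implication shows that (3.4) is impossible in cases (b) and (c).

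### 7. Proof of theorem 4.1:

Let $\hat e_i$ be the least squares residuals and $\hat\Sigma=n^{-1}\sum\hat e_i^t\hat e_i$. Put

$$H_I=\beta_I-\hat\beta,\qquad W_I=\big(\det S_I/\det(n\hat\Sigma)\big)^{-\nu/2},$$

so that $q_I\propto D_I^{-p}W_I$.

The vector $y_I=\hat e_i-s_iH_I$ is the same for all $i\in I$: it is the tied residual minus the mean residual. Removing $d$ copies of the tied residual from the sample gives

$$(A.13)\quad S_I=n\hat\Sigma+nH_I^tC_nH_I-\frac{dn}{n-d}\,y_I^ty_I+R_I .$$

Here $R_I\ge S_0$ collects the prior terms of (2.6). It converges in probability to a constant matrix, uniformly over sets $I$ with $b_I\to0$ and bounded $u_I$.

*A global bound.* For $\eta>0$ and $i\in I$,

$$y_I^ty_I\le(1+\eta)\hat e_i^t\hat e_i+(1+\eta^{-1})H_I^ts_i^ts_iH_I .$$

For large $n$ this gives

$$S_I/n\ge\Sigma_i+\tfrac12H_I^tC_nH_I,\qquad \Sigma_i=\hat\Sigma-\frac{(1+\eta)d}{n-d}\,\hat e_i^t\hat e_i .$$

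In probability we have $\hat\Sigma\to\Sigma$, $\max|\hat e_i|^2/n\to0$ and $\max|\hat e_i-V_i+\mu|\to0$. So, with probability tending to one, $0<\Sigma_i\le\hat\Sigma$ and

$$\det(S_I/n)\ge\det\hat\Sigma\ \Big(1-\frac{(1+\eta)d}{n-d}\,\hat e_i\hat\Sigma^{-1}\hat e_i^t\Big)(1+c|H_I|^2).$$

Choose $\eta$ with $(1+\eta)d<\theta$, put $\omega=\exp(\theta\kappa/2)$, and take the geometric mean over $i\in I$. With probability tending to one,

$$(A.14)\quad W_I\le K\,(1+c|H_I|^2)^{-n/2}\prod_{i\in I}\omega(V_i)^{1/k}\qquad\text{for all }I .$$

*Parts (a) and (b).* Put $h_I=\sqrt n\,b_I$ and multiply all weights by $n^{pd/2-k}$. By (A.14), (4.1) and lemma 1(i), the terms with $|h_I|>T$ are negligible as $T\to\infty$, also with a factor $|h_I|$. For fixed $T$ the same holds for the terms with $|u_I|>M$ as $M\to\infty$; here apply lemma 1(i) to $\omega1_{|v|>M-1}$.

Uniformly over the remaining terms, (A.13) gives

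$$(A.15)\quad \log W_I=\text{const}+\tfrac12\big[(k-1)\kappa(u_I)-\|h_I-G_n\|^2\big]+o_P(1).$$

In case (a), lemma 1(ii) now gives the normal limit together with convergence of the means, as in step 4 above.

In case (b) we use lemma 1(iii). The limiting process has no point with $x=0$, so the factor $x^{-p}$ is almost surely continuous at its points. The process is independent of the limit of $G_n$ and invariant under translations of $h$. Translating by that limit gives (4.3) and the asymptotic independence.

The sums in (4.3) converge absolutely by (4.1). With positive probability, a large ball contains only one point $h_j$, this point lies near a fixed nonzero value, and the points outside the ball contribute arbitrarily little. Hence $P(\Xi\ne0)>0$.

*Part (c).* Put $h_I=\rho_nb_I$ and $a_n=n/\rho_n^2\to\infty$. Now $\rho_n(\hat\beta-\beta_0)\to0$ in probability.

By lemma 1, the number of sets with $|h_I|\le T$ is bounded in probability, and so are their values $u_I$ and $1/D_I$. For these sets (A.13) gives

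$$\log(D_I^{-p}W_I)=-\tfrac12a_n\big(\|h_I\|^2+o_P(1)\big).$$

For the other sets, split the power $-n/2$ in (A.14) into two equal parts. Bound one part by its value at $|h_I|=T$ and apply lemma 1(i) to the other. This gives

$$\sum_{|h_I|>T}(1+|h_I|)D_I^{-p}W_I\le e^{-ca_nT^2}O_P(1),$$

with $c$ independent of $T$.

The limiting Poisson process has almost surely a unique point $h_*$ of smallest norm $\|\cdot\|$, separated in norm from the next one. Letting $T\to\infty$ shows that $\max q_I\to1$ and that $\rho_n(\tilde\beta-\beta_0)$ converges in distribution to $h_*$. The density of $h_*$ is $\lambda$ times the probability that $\{h':\|h'\|<\|h\|\}$ contains no point, which is (4.4).
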